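# Delay in Multiclass FIFO up to a Constant Factor, for Independent Periodic Classes and Renewal Classes of Bounded Kurtosis

Claude

*Autonomous unpublished manuscript*

## Abstract

Kingman's formula estimates the mean delay of a single-class FIFO queue from two moments. We find its counterpart for a queue shared by any number of independent stationary renewal classes. Suppose interarrival and service times have kurtosis at most $\kappa$. Then, at every load below one and up to a factor depending only on $\kappa$, the mean delay of a class is the sum of its mean service time, Kingman's term, and an explicit third term. The third term reflects arithmetic relations among the arrival rates. For multiclass $D/D/1$ with independent uniform phases and arbitrary periods and service times, we determine the mean and all $L^p$ norms ($p\ge2$) of the delay up to universal constants. For example, take $N$ periodic classes with unit service times and comparable rates, at a load close enough to one. The mean delay has order $\sqrt N$ for equal rates, $\sqrt{N\log N}$ for equally spaced rates, and, with high probability, $N$ for random rates.

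## 1 Introduction

A FIFO link often carries many flows, each with its own timing and service requirements. Sensor, voice and video flows are periodic or nearly so, while data flows may be closer to Poisson. Jiang and Misra [1] asked how the single-class delay bounds of Kingman and Cruz carry over to such a queue. They gave a tight worst-case bound for multiclass $D/D/1$ and upper bounds for stochastic inputs. They also pointed out the main obstacle: merging renewal classes destroys the renewal property.

We determine the true order of the mean delay when the classes are independent. For stationary renewal classes of bounded kurtosis, we prove
$$E D_n\asymp Y_n+w+b .$$
Here $D_n$ is the delay of class $n$, $Y_n$ is its mean service time, and $w$ is Kingman's term. The new term $b$ is computed from the mean interarrival and service times. The constants do not depend on the number of classes, their parameters or the load. To our knowledge, no such two-sided estimate was known, even for periodic classes with equal service times. For periodic classes we also obtain the higher moments. We have not tried to make the constants small.

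Section 2 reviews earlier work and explains why a new term is needed. Section 3 treats multiclass $D/D/1$ and then multiclass $GI/GI/1$. Section 4 evaluates $b$ in examples. The longer supporting proofs are in the Appendix.

## 2 Difficulties

### 2.1 Kingman's Bound

For one class, Kingman [2] bounds the mean waiting time using two variances. For a fixed set of independent classes, the variances add in the heavy-traffic limit [4], which gives the term $w$. This limit is not uniform in the number of classes. Whitt [5] found a different limit for many identical classes, and approximations based on indices of dispersion interpolate between the regimes [6].

The supermartingale argument in [1] uses independent increments, as for Poisson classes. Ciucu and Poloczek [7] obtained martingale upper bounds for superposed renewal processes. These results do not give matching bounds uniformly over heterogeneous classes.

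The difficulty is clearest for periodic classes. All variances then vanish, so $w=0$, yet customers of different classes still collide.

### 2.2 Cruz's Bound

For periodic classes with service times $Y_n$, the multiclass form [1] of Cruz's bound [3] is $\sum_nY_n$. It is attained when all phases coincide. With independent phases, the delay can be much smaller.

The case of a common period and a common service time has been solved exactly [8, 9], and Gaussian limits are known for a common period [10]. For different periods, Roberts and Virtamo [9] gave bounds, and Chernoff and Hoeffding bounds for regulated flows also apply [11, 12].

With different periods, the relative phases keep changing. The queue depends on how many substantially different phase configurations it can remember. This number depends on near-resonances among the periods, so a correct formula has to detect them.

## 3 Main Results

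### 3.1 System Model and Notation

A work-conserving FIFO server with an unlimited buffer serves $N$ independent classes. Class $n$ arrives as a stationary renewal process with positive interarrival times of mean $X_n$. Its service times are i.i.d. with mean $Y_n>0$ and are independent of its arrivals. Class-dependent service rates, as in [1], are absorbed in the service times. Put
$$\rho_n=Y_n/X_n,\qquad \rho=\sum_n\rho_n<1,\qquad \delta=1-\rho .$$
A class is *periodic* if its interarrival and service times are constant. Its phase is then uniform, and expectations include the average over phases.

We assume that every interarrival or service time $\xi$ satisfies
$$E(\xi-E\xi)^4\le\kappa(\operatorname{Var}\xi)^2<\infty \tag{1}$$
for some $\kappa\ge1$. Constants satisfy (1) with $\kappa=1$. Exponential, Erlang and uniform laws, shifted and scaled in any way, satisfy it with $\kappa=9$.

Let $\gamma_n^2$ be the sum of the squared coefficients of variation of the interarrival and service times of class $n$. Since $E|\xi-E\xi|\le2E\xi$, Hölder's inequality and (1) give $\gamma_n^2\le8\kappa$. **Kingman's term** is
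$$w=\frac{\sigma^2}{2\delta},\qquad \sigma^2=\sum_n\sigma_n^2,\qquad\sigma_n^2=\frac{\gamma_n^2Y_n^2}{X_n}.$$

Let $\langle x\rangle$ be the distance from $x$ to the nearest integer, and set
$$d(t)=\Big(\sum_nY_n^2\langle t/X_n\rangle\Big)^{1/2}.$$
For periodic classes, $d(t)^2$ is within a factor two of the variance of the work arriving in time $t$. Let $\varepsilon_j(T)$ be the least $\varepsilon$ such that $d(t)\le\varepsilon$ on at least a fraction $e^{-2^j}$ of $[0,T]$. **The new term** is
$$b=\delta\,\sup\{T>0: I(T)\ge\delta T\},\qquad I(T)=\sum_{j\ge0}2^{j/2}\varepsilon_j(T). \tag{2}$$
Thus $I(T)$ is large when few lags in $[0,T]$ are close to a multiple of most periods.

Let $A_n(t)$ be the class-$n$ work that arrived during the last $t$ time units. Put $Z_n(t)=A_n(t)-tY_n/X_n$ and $Z=\sum_nZ_n$. The stationary virtual waiting time is
$$V=\sup_{t\ge0}\,[Z(t)-\delta t]. \tag{3}$$
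We write $D_n$ for the stationary delay of a class-$n$ customer, including service, and $\|\cdot\|_p$ for the $L^p$ norm. The constants $c,C$ and those implicit in $\asymp$ depend only on $\kappa$. For periodic classes they are universal.

We use two reductions throughout.

* **Rescaling.** Our estimates of (3) hold for any $\delta>0$, whether or not $\delta=1-\rho$. Replacing $X_n$ by $\delta X_n$ and $\delta$ by $1$ leaves $V$, $w$ and $b$ unchanged. In the lemmas and in all estimates of $V$, we take $\delta=1$.
* **Deletion.** The $Z_n$ are independent and centred. By Jensen's inequality, deleting some of them cannot increase $\|V\|_p$ or the expected supremum of $Z$ or $|Z|$ over an interval.

Finally, put
$$h(T)^2=\sum_nY_n^2\min(1,T/X_n).$$
Let $\mathcal N(T,\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$, in the pseudometric $d(s-t)$, that cover $[0,T]$.

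**Lemma 1.** *The following hold with universal constants.*

(a) $\mathcal N(T,4\varepsilon_j(T))\le2e^{2^j}$, *and* $h(T)/3\le\sup_{[0,T]}d\le20\varepsilon_0(T)$.

(b) $I(T)\asymp\int_0^\infty\sqrt{\log\mathcal N(T,\varepsilon)}\,d\varepsilon$.

(c) $0<b<\infty$. *Moreover,* $I(T)\ge c\sqrt{bT}$ *for* $T<b$, *and* $I(T)\le C\sqrt{bT}$ *for* $T>b$.

The main technical step is to show that $I(T)$ measures the largest fluctuation of the input over a window.

**Lemma 2.** *For a set $S$ of classes, let $M_S(T)=\sup_{t\le T}|\sum_{n\in S}Z_n(t)|$.*

(a) $EM_S(T)\le C(I(T)+\sigma\sqrt T)$, *and*
$$EM_S(T)^3\le C\big(I(T)+\sigma\sqrt T\big)^3+C\sum_{n\in S}Y_n^3\min(1,T/X_n).$$

(b) $\operatorname{Var}Z_n(T)\ge\sigma_n^2T/2-CY_n^2\min(1,T/X_n)$.

(c) *If all classes are periodic, then* $I(T)\le C\big(h(T)+E\sup_{t\le T}Z(t)\big)$.

Part (c) is deduced from the Marcus–Pisier theorem on random Fourier series [13]. That theorem does not give (a), because the harmonics of one class are dependent and combine into jumps. Appendix B develops the argument that handles these jumps.

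### 3.2 Delay Bounds for Multiclass $D/D/1$

For $p\ge2$, let $\psi_p(x)=(1+x)^p-1-px$. Define $\tau_p$ as the solution $\tau$ of
$$\sum_n\log\Big(1+\min\Big\{1,\frac{\tau+Y_n}{\delta X_n}\Big\}\,\psi_p(Y_n/\tau)\Big)=p. \tag{4}$$
The minimum divided by $\tau$ is nonincreasing, and $\tau\psi_p(Y_n/\tau)$ is decreasing. So the left side decreases from $\infty$ to $0$, and the solution is unique. The form of (4) is modelled on Latała's formula for moments of independent sums [14].

**Theorem 1.** *For independent periodic classes with uniform phases and $\rho<1$,*
$$EV\asymp b,\qquad \|V\|_p\asymp b+\tau_p\quad(p\ge2),$$
*and $\|D_n\|_p\asymp Y_n+\|V\|_p$ for all $p\ge1$. The constants are universal; in particular, they do not depend on $p$.*

Markov's inequality then gives $P\{D_n>C(Y_n+b+\tau_p)\}\le e^{-p}$. The arithmetic of the periods enters only through $b$, which does not depend on $p$.

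Put $g(x)=e^x-1-x$, so that $g(mx)\ge m^2g(x)$ for $m\ge1$ and $x\ge0$. Define
$$\Lambda(\tau,\theta)=\sum_{Y_n\le\tau}\log\big(1+\min(1,\tau/X_n)\,g(\theta Y_n)\big).$$

**Lemma 3.** *Let all classes be periodic, and let $p\ge1$, $\tau>0$ and $A=2000$.*

(a) *If $\sum_{Y_n>\tau}\min(1,Y_n/X_n)Y_n^p\ge(\alpha\tau)^p$ with $0<\alpha\le1$, then $\|V\|_p\ge\alpha\tau/32$.*

(b) *If $\Lambda(\tau,p/(A\tau))\ge p/2$, then $\|V\|_p\ge\tau$.*

**Proof of Theorem 1.** We have $A_n(t)=Y_n\lfloor t/X_n+U_n\rfloor$, with $U_n$ independent and uniform on $[0,1]$. The delay $D_n$ is obtained by setting $U_n=1$. In this coupling $V\le D_n\le V+Y_n$, and also $D_n\ge Y_n$. This proves the claim on $D_n$.

*The mean.* The bound $EV\le Cb$ is the case $w=0$ of Step 1 in the proof of Theorem 2, which uses only Lemmas 1 and 2.

For the lower bound, let $\tau=b/K$ with $K$ a large constant. Lemmas 1(c) and 2(c) give
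$$h(\tau)+E\sup_{t\le\tau}Z(t)\ge c\sqrt K\,\tau .$$
If the expectation is at least $2\tau$, then $EV\ge\tau$. Otherwise $h(\tau)^2\ge(1+2A^2)\tau^2$, provided $K$ is large.

If the classes with $Y_n>\tau$ contribute at least $\tau^2$ to $h(\tau)^2$, then Lemma 3(a) applies with $p=\alpha=1$. If not, the other classes contribute at least $2A^2\tau^2$. Since $\log(1+qg(x))\ge qx^2/4$ for $q,x\in[0,1]$, Lemma 3(b) then applies with $p=1$. In every case $EV\ge cb$.

*Lower bound for $p\ge2$.* Let $K=2A^2$ and $\tau=\tau_p/K$. Split the sum (4), evaluated at $\tau_p$, according to whether $Y_n>\tau$. One of the two parts is at least $p/2$.

If $Y_n>\tau$, the summand is at most $2K\min(1,Y_n/X_n)(2Y_n/\tau)^p$. So if these classes contribute $p/2$, Lemma 3(a) applies with $\alpha=1/(4K)$.

If $Y_n\le\tau$, the minimum in (4) is at most $2K\min(1,\tau/X_n)$, and
$$2K\psi_p(Y_n/\tau_p)\le2Kg(pY_n/\tau_p)\le g(pY_n/(A\tau)).$$
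So if these classes contribute $p/2$, Lemma 3(b) applies. Hence $\|V\|_p\ge c\tau_p$. Also $\|V\|_p\ge EV\ge cb$.

*Upper bound for $p\ge2$.* Let $\tau=22(b+\tau_p)$. Call a class *large* if $Y_n>\tau$, and *small* otherwise. Then $V\le V_L+V_S$, where each term is (3) for one group, with drift $1/2$.

Since $\psi_p(x)\ge x^p$, equation (4) gives $\sum_n\min(1,Y_n/X_n)Y_n^p\le(e\tau_p)^p$. It follows that every large class has $Y_n<X_n$, and that
$$\sum_{\rm large}(Y_n/X_n)(1+Y_n/\tau)^p\le(2e/22)^p\le1/16 .$$
As $u\le1-e^{-2u}$ on $[0,1/2]$, we can couple the classes with independent Poisson processes $\Pi_n$ of rates $2/X_n$ so that $Z_n(t)\le Y_n\Pi_n(t)$ for $t\le X_n/2$. For larger $t$, we have $Z_n(t)\le Y_n\le2tY_n/X_n$. Thus
$$V_L\le\sup_t\Big[\sum_{\rm large}Y_n\Pi_n(t)-t/4\Big].$$
By the Pollaczek–Khinchine formula, the right side has law $(1-|\nu|)\sum_{k\ge0}\nu^{*k}$. Here $\nu$ has density $\sum_{\rm large}(8/X_n)1_{[0,Y_n]}$ and total mass $|\nu|$. The function $(1+x/\tau)^p$ is submultiplicative and has $\nu$-integral at most $1/2$. Therefore $E(1+V_L/\tau)^p\le2$.

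For the small classes, put $\theta=p/(4\tau)$. Comparing second derivatives shows that $\psi_p(x)\ge g(px/4)$ on $[0,1]$. Since $\tau\ge\tau_p$, this gives $\Lambda(\tau,\theta)\le p$.

Fix $T=m\tau$ with $m\ge1$, and put $\lambda=\theta/(2\sqrt m)$. Let $M'$ and $M''$ be the maxima of Lemma 2 for the small classes with $X_n\le T$ and with $X_n>T$, respectively. Changing $U_n$ changes $M'$ by at most $Y_n$, so the martingale method gives
$$Ee^{\lambda(M'-EM')}\le\prod\cosh(\lambda Y_n)\le\prod(1+g(\lambda Y_n)).$$
Each class in $M''$ has at most one arrival in the window. Symmetrization, followed by Lévy's inequality given the arrival times, yields
$$Ee^{\lambda M''}\le4\prod\big(1+(T/X_n)g(2\lambda Y_n)\big).$$
In both products, the factor of class $n$ is at most $1+\min(1,\tau/X_n)g(\theta Y_n)$. So the maximum $M(T)$ for all small classes satisfies $Ee^{\lambda(M(T)-EM')}\le4e^p$. By Lemmas 1(c) and 2(a),
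$$\|M(T)\|_{4p}\le EM'+Cp/\lambda\le C\sqrt{\tau T}.$$
Using $(x-a)^+\le x^4/a^3$, we conclude that
$$\|V_S\|_p\le\|M(\tau)\|_p+\sum_{j\ge1}\frac{\|M(2^j\tau)\|_{4p}^4}{(2^{j-2}\tau)^3}\le C\tau .\qquad\square$$

### 3.3 Delay Bounds for Multiclass $GI/GI/1$

**Theorem 2.** *For independent stationary renewal classes satisfying (1), with $\rho<1$,*
$$EV\asymp w+b\qquad\text{and}\qquad ED_n\asymp Y_n+w+b\quad\text{for every }n.$$
*The constants depend only on $\kappa$.*

Some condition like (1) is needed. A single class with constant service time $Y$ and interarrival times at least $Y$ never waits, however large its variance.

The next lemma is a form of the principle that regular arrivals are best, due to Hajek [15]. We include a short proof.

**Lemma 4.** *Replacing each class by a periodic class with the same $X_n$ and $Y_n$ does not increase $EV$.*

**Proof.** By Jensen's inequality, we may first replace the service times by their means. We then treat one class at a time, conditioning on the others and dividing by $Y_n$.

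Let $k(t)$ be an integer-valued process with mean $x(t)$, let $f$ be a fixed function, and let $U$ be uniform on $[0,1]$. By monotone convergence, it suffices to show, for $t$ in a finite set, that
$$E\big(\max_t[k(t)+f(t)]\big)^+\ge E\big(\max_t[\lfloor x(t)+U\rfloor+f(t)]\big)^+ .$$
The identity $z^+=\int_0^1\lceil z-u\rceil^+du$ reduces this to integer-valued $f$. In that case, put $m=\max_t[x(t)+f(t)]$. The left side is at least $m^+$ by Jensen's inequality. The right side equals $E\lfloor m+U\rfloor^+=m^+$. $\square$

**Proof of Theorem 2.** By Lemma 1, there is a universal $K_0\ge2$ such that $h(\tau)\le\tau$ whenever $\tau\ge K_0b$. For such $\tau$, every class with $Y_n>\tau$ has $X_n>\tau$, and hence
$$\sum_{Y_n>\tau}Y_n^2/X_n\le\tau . \tag{5}$$

*Step 1: $EV\le C(w+b)$.* Let $\tau=K_0(w+b)$ and $S(T)=\{n:Y_n\le T\}$. With $T$ running over $2\tau,4\tau,8\tau,\dots$,
$$V\le\sup_{t\le\tau}Z(t)+\sum_T\Big[\sum_{Y_n>T}A_n(T)+\big(M_{S(T)}(T)-T/2\big)^+\Big].$$
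For $T\ge\tau$ we have $I(T)+\sigma\sqrt T\le C\sqrt{\tau T}$. So the first term has mean at most $C\tau$. By (5), the terms $A_n(T)$ have total mean at most $2\tau$.

For the remaining terms, use $(x-a)^+\le x^3/a^2$, Lemma 2(a), and $\min(1,T/X_n)\le(T/\tau)\min(1,\tau/X_n)$. Their total mean is at most
$$C\sum_T\frac{(\tau T)^{3/2}}{T^2}+C\sum_n\frac{\min(1,\tau/X_n)}{\tau}\sum_{T\ge Y_n}\frac{Y_n^3}{T}\le C\tau+\frac{Ch(\tau)^2}{\tau}\le C\tau .$$

*Step 2: $EV\ge c(w+b)$.* Lemma 4 and Theorem 1 give $EV\ge cb$. Let $\tau=w/K$, where $K$ is large in terms of $\kappa$. We may assume $\tau\ge K_0b$, since otherwise $w\le Cb$.

By (5), the classes with $Y_n>\tau$ contribute at most $8\kappa\tau$ to $\sigma^2=2K\tau$. Let $Q=\sum_{Y_n\le\tau}Z_n(\tau)$. For large $K$, Lemma 2 gives
$$EQ^2\ge K\tau^2/4,\qquad E|Q|^3\le CK^{3/2}\tau^3,$$
with $C$ independent of $K$. Hence $2EQ^+=E|Q|\ge(EQ^2)^2/E|Q|^3\ge c\sqrt K\,\tau$. By deletion, $EV\ge EQ^+-\tau\ge\tau$ once $K$ is large enough.

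*Step 3: delays.* Return to the original time scale. The delay $D_n$ is given by (3) with $A_n$ replaced by the process $A_n^0$ that has an arrival at $t=0$. Since $A_n$ is a delayed copy of $A_n^0$, we have $ED_n\ge\max(Y_n,EV)$.

For the upper bound, put $r=\rho_n+\min(\rho_n,\delta/2)$. Then
$$D_n\le\sup_t\Big[\sum_{m\ne n}Z_m(t)-\delta t/2\Big]+\sup_t[A_n^0(t)-rt].$$
By Lemma 1(c), halving $\delta$ multiplies $b$ by at most a constant. So the first supremum has mean at most $C(w+b)$.

The second supremum is one service time plus the maximum of a random walk. The steps have mean $-X_n\min(\rho_n,\delta/2)$ and variance at most $4\gamma_n^2Y_n^2$. By Kingman's inequality [2], the maximum has mean at most $2\gamma_n^2Y_n+8w$. $\square$

## 4 Examples

### 4.1 Arbitrary Rates

The first example removes the arithmetic from the upper bound. Let $s^2=\sum_nY_n^2$. Let $w_0=\sum_nY_n^2/(2\delta X_n)$, which is the mean waiting time of the corresponding multiclass $M/D/1$ queue.

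**Corollary 1.** *Under the assumptions of Theorem 2,*
$$ED_n\le C\Big(Y_n+w+\min\Big\{w_0,\ s\sqrt{\log(e+w_0/s)},\ \sum_mY_m\Big\}\Big).$$

The first entry of the minimum is the Poisson value, and the last is the deterministic bound of [1]. The middle entry grows with the load only like $\sqrt{\log(1/(1-\rho))}$.

### 4.2 Comparable Rates

Let $Y_n=1$ and $1/2\le\rho<1$. Let the arrival rates be $1/X_n=\rho\,\omega_n/\sum_m\omega_m$, with $\omega_n\in[1,2]$. Put $L=\log(e+1/(\delta\sqrt N))$.

**Corollary 2.** *We have $b\asymp\min\{1/\delta,\sqrt{N\Gamma}\}$, with universal constants, in each of the following cases.*

| Rates | $\Gamma$ |
|---|---|
| Equal: $\omega_n=1$ | $1$ |
| Equally spaced: $\omega_n=1+n/N$ | $\min(L,\log2N)$ |
| Random: $\omega_n$ i.i.d. uniform on $[1,2]$ | $\min(L,N)$ |

*For each fixed load, the last case holds with probability at least $1-e^{-N}$.*

For periodic classes, the three systems have the same load, the same service times and zero variances, and their rates agree within a factor two. Yet their mean delays can differ by a factor of order $\sqrt N$. The random case also shows that each entry of the minimum in Corollary 1 is sharp in some range of loads. By Theorem 2, these orders persist under renewal jitter and random service times that satisfy (1), as long as $w=O(b)$.

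## Appendix

### A Proof of Lemma 1

(a) Take a maximal subset of $[0,T]$ whose mutual distances exceed $2\varepsilon_j$. The translates of $\{y\in[0,T]:d(y)\le\varepsilon_j\}$ by its points are disjoint and lie in $[0,2T]$. So the subset has at most $2e^{2^j}$ points. The closed balls of radius $2\varepsilon_j$ around them cover $[0,T]$.

For $j=0$ there are at most five balls, and $d$ varies by at most $4\varepsilon_0$ on each. Since $d$ is continuous and $d(0)=0$, we get $\sup d\le20\varepsilon_0$. The average of $\langle t/X_n\rangle$ over $[0,T]$ is at least $\min(1,T/X_n)/8$, so $\sup d\ge h(T)/3$.

(b) Part (a) bounds the integral by $CI(T)$. Conversely, let $\varepsilon<\varepsilon_j$. A closed subset of $[0,T]$ of diameter at most $\varepsilon$ has measure less than $e^{-2^j}T$, as is seen by moving its leftmost point to $0$. So $\mathcal N(T,\varepsilon)>e^{2^j}$. Hence
$$\sum_j2^{j/2}1\{\varepsilon<\varepsilon_j\}\le4\sqrt{\log\mathcal N(T,\varepsilon)},$$
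and we integrate over $\varepsilon$.

(c) For $m\ge1$, we have $\mathcal N(mT,\varepsilon)\le\lceil m\rceil\mathcal N(T,\varepsilon)$. Also $d(t)\le h(t)$ and $h(mT)\le\sqrt m\,h(T)$. So $\mathcal N(mT,\varepsilon)\le\lceil mh(T)^2/\varepsilon^2\rceil$ for $\varepsilon\ge h(T)$. By (a) and (b),
$$I(mT)\le C\sqrt m\,I(T).$$
This gives $b<\infty$, while $I\ge ch$ gives $b>0$. For the two estimates, apply the display to compare $T$ with times $T'\to b$. Choose $T'>b$ for the upper estimate, and $T'$ with $I(T')\ge T'$ for the lower one. $\square$

### B A Chaining Lemma

**Lemma 5.** *Let $H_n(t)\in[0,1]$ be a right-continuous stationary process, given by a fixed function of the input of class $n$ shifted by $t$. Fix $T>0$ and $\beta\ge0$. Suppose there are functions $\xi_n\ge0$ and $B_{n,\ell}\in[0,1]$ of that input such that $P\{\xi_n\le u\}\le3u$ and, for $0\le y\le\ell\le T$,*
$$|H_n(y)-H_n(0)|\le\langle y/X_n\rangle+1\{\xi_n\le2\langle y/X_n\rangle\}+B_{n,\ell}, \tag{6}$$
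$$\sum_nY_n^2\,EB_{n,\ell}\le\beta^2(\ell/T)^{1/4}. \tag{7}$$
*Then*
$$E\sup_{t\le T}\Big|\sum_nY_n(H_n(t)-H_n(0))\Big|\le C(I(T)+\beta).$$
*If (6) holds without its first two terms, the bound is $C\beta$.*

**Proof.** We stop the chain at a level that depends on the size of the summand, as in Ossiander's bracketing argument [16]. The remainder counts the jumps that are crossed. We dominate this count by the square of a random translation-invariant metric, whose supremum can be bounded by averaging.

Put
$$\ell_j=256^{-j}T,\qquad r_0=20\varepsilon_0+\beta,\qquad r_{j+1}=\max(r_j/2,\,4\varepsilon_{j+1}),\qquad a_j=2^{-j/2}r_j .$$
Then $r_j\ge\max(4\varepsilon_j,2^{-j}\beta)$, $a_j/3\le a_{j+1}<a_j$, and $\sum_j2^{j/2}r_j\le C(I(T)+\beta)$.

For $j\ge1$, intersect the balls of Lemma 1(a) with intervals of length $\ell_j$. This covers $[0,T]$ by at most $e^{5\cdot2^j}$ closed cells, each of diameter at most $r_j$ and length at most $\ell_j$. Let $\pi_jt$ be the leftmost point of a cell containing $t$, and let $\pi_0t=0$.

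Put $G_0=\{n:Y_n>a_1\}$ and $G_j=\{n:a_{j+1}<Y_n\le a_j\}$ for $j\ge1$. The sum to be bounded equals
$$\sum_{j\ge1}\ \sum_{Y_n\le a_j}Y_n\big(H_n(\pi_jt)-H_n(\pi_{j-1}t)\big)+\sum_{j\ge0}\ \sum_{n\in G_j}Y_n\big(H_n(t)-H_n(\pi_jt)\big).$$
It suffices to show that the absolute value of each inner sum has expected supremum at most $C2^{j/2}r_j=C2^ja_j$.

*First sums.* The summands are independent, centred and bounded by $a_j$. The lag $y=|\pi_jt-\pi_{j-1}t|$ satisfies $y\le\ell_{j-1}$ and $d(y)\le2r_{j-1}$. By (6) and (7), the total variance is at most $7d(y)^2+4^{1-j}\beta^2\le Cr_j^2$. There are at most $e^{10\cdot2^j}$ pairs $(\pi_jt,\pi_{j-1}t)$. Bernstein's inequality gives the required bound.

*Second sum, $j=0$.* Take the supremum term by term and use $Y_n\le Y_n^2/a_1$. The mean is at most $(7h(T)^2+\beta^2)/a_1\le Cr_0$.

*Second sums, $j\ge1$.* Fix a value $x$ of $\pi_jt$, and shift the inputs by $x$. The lag $y=t-x$ lies in
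$$F=\{y\in[0,T]:d(y)\le r_j\},\qquad |F|\ge e^{-2^j}T .$$
Define
$$\Delta(y)^2=\sum_{n\in G_j}Y_n\min\{1,\,2\langle y/X_n\rangle/\xi_n\}^2 .$$
By (6), the absolute value of the inner sum is at most
$$r_j^2/a_{j+1}+\sup_F\Delta^2+\sum_{n\in G_j}Y_nB_{n,\ell_j}.$$
The first term is at most $3\cdot2^ja_j$, and so is the mean of the last.

Any sum $Q$ of independent variables in $[0,a]$ satisfies $Ee^{Q/a}\le e^{2EQ/a}$. So the last term $Q$ satisfies $Ee^{Q/a_j}\le e^{6\cdot2^j}$. Next, $E\min(1,2\eta/\xi_n)^2\le12\eta$ for $\eta\ge0$. The same inequality therefore gives $Ee^{\Delta(u)^2/a_j}\le e^{C2^j}$ for each $u$ in
$$F'=\{u\in[0,2T]:d(u)\le2r_j\}.$$

By Minkowski's inequality, $\Delta(y)\le\Delta(y+z)+\Delta(z)$. Hence
$$e^{\Delta(y)^2/(4a_j)}\le e^{\Delta(y+z)^2/a_j}+e^{\Delta(z)^2/a_j}.$$
For $y,z\in F$, both $z$ and $y+z$ lie in $F'$. Averaging over $z\in F$ gives
$$\sup_{y\in F}e^{\Delta(y)^2/(4a_j)}\le\frac2{|F|}\int_{F'}e^{\Delta(u)^2/a_j}\,du .$$
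The right side has mean at most $e^{C2^j}$.

Finally, if $m$ variables satisfy $Ee^{Q_i/a}\le e^k$, then $E\max_iQ_i\le a(k+\log m)$. Applying this over the at most $e^{5\cdot2^j}$ values of $x$ gives the bound $C2^ja_j$.

For the last assertion of the lemma, run the same proof with $d\equiv0$. $\square$

### C Proof of Lemma 2

**One class.** Choose units in which $X_n=Y_n=1$, and drop the index $n$. The reversed arrival process is again stationary renewal. Let $k(t)$ count its points. Let $S_i$ be the service time of the $i$th point and $\chi_i$ the gap after it. Let $R(t)$ be the time to the next point. Then
$$Z(t)=\mu(t)+R(t)-R(0),\qquad R(t)-R(0)=k(t)-t+m(t), \tag{8}$$
where
$$\mu(t)=\sum_{i\le k(t)}(S_i-\chi_i),\qquad m(t)=\sum_{i\le k(t)}(\chi_i-1).$$
If $S_i$ and $\chi_i$ are revealed at the $i$th point, then $\mu$ and $m$ are martingales. By Wald's identity, $E\mu(t)^2=\gamma^2t$ and $Em(t)^2\le\gamma^2t$. Put $J_\ell=\sup_{t\le\ell}|m(t)|$, so that $\|J_\ell\|_2\le2\gamma\sqrt\ell$. Note that
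$$0<R(y)\le\max\{R(0),\,1+2J_\ell\}\qquad(0\le y\le\ell). \tag{9}$$
The process $R$ is stationary, with marginal density $P\{\chi>r\}\le1$. Also $ER^3=E\chi^4/4\le C$.

**Part (b).** For $T\ge1$, (8) gives $\|Z(T)\|_2\ge\gamma\sqrt T-C$, which implies the claim. For $T<1$ the claim is trivial, because $\gamma^2\le8\kappa$.

**Part (a), first moment.** By deletion, we may let $S$ contain all classes. Doob's inequality bounds the contribution of the martingales $\mu$ by $2\sigma\sqrt T$. For the rest, write
$$R=2H+\sum_{i\ge2}H^{(i)},\qquad H=\min(R,2)/2,\qquad H^{(i)}=\min\{(R-i)^+,1\}.$$

We first verify (6) for $H$. Put $\xi=\min\{R(0),|1-R(0)|\}$, so that $P\{\xi\le u\}\le3u$. Let $y\le\ell$, and suppose that $\xi>\langle y\rangle+3J_\ell$.

* Suppose $R(0)<1$. By (8), $R(y)-R(0)$ is within $\langle y\rangle+J_\ell$ of an integer. By (9), this integer is $0$.
* Suppose $R(0)>1$ and $\ell\le1/2$. There is then no point in the window, and $|R(y)-R(0)|=y=\langle y\rangle$.

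Thus (6) holds with
$$B_\ell=\min\Big\{\sup_{y\le\ell}|H(y)-H(0)|,\ \ J_\ell+1\{\xi\le6J_\ell\}+1\{R(0)>1,\ \ell>\tfrac12\}\Big\}.$$
The first entry is at most $1$ and has mean at most $2\ell$. For the second entry, $P\{R(0)>1\}=E(\chi-1)^+\le\gamma$. Also, for every $u>0$,
$$P\{\xi\le6J_\ell\}\le18u+2\gamma\sqrt\ell/u .$$
Hence $EB_\ell\le C\min\{\ell,(\gamma^2\ell)^{1/4}\}$.

Restore the units. Use the second bound and Hölder's inequality for the classes with $X_n\le T$, and the first bound for the others. This gives
$$\sum_nY_n^2EB_{n,\ell}\le Ch(T)^{3/2}(\sigma^2\ell)^{1/4}+Ch(T)^2\ell/T .$$
So Lemma 5 applies with $\beta=C(h(T)+\sigma\sqrt T)$.

For $i\ge2$, the process $H^{(i)}$ increases only at a point followed by a gap longer than $i$, and then by at most one. By stationarity, its mean total variation on $[0,\ell]$, in single-class units, is at most
$$2\ell P\{\chi>i\}\le C\ell\gamma^2/i^4,$$
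where we used (1). The last assertion of Lemma 5 applies with $\beta=C\sigma\sqrt T/i^2$. Summing over $i$ and using $h\le CI$ proves the first-moment bound.

**Part (a), third moment.** In single-class units, the Paley–Zygmund inequality gives $P\{\chi>1/2\}\ge c$. So the number of points within unit time of the first point has a geometric tail. Therefore $Ek(T)^3\le CT$ for $T\le1$, and $Ek(T)^2\le CT^2$ for $T\ge1$.

For $T\le1$, the bound $\sup_{t\le T}|Z|\le A(T)+T$ gives $E\sup_{t\le T}|Z|^3\le CT$. For $T\ge1$, the Burkholder–Rosenthal inequality and (1) give
$$\|\sup_{t\le T}|\mu|\|_4+\|J_T\|_4\le C\gamma\sqrt T .$$
Combining this with (8) and (9), and restoring the units, we have in both cases
$$E\sup_{t\le T}|Z_n(t)|^3\le CY_n^3\min(1,T/X_n)+C(\sigma_n^2T)^{3/2}.$$
The Hoffmann-Jørgensen inequality for independent centred processes [17, Theorem 6.20] gives
$$EM_S(T)^3\le C(EM_S(T))^3+C\sum_{n\in S}E\sup_{t\le T}|Z_n(t)|^3 .$$
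This completes (a).

**Part (c).** We use the lower bound of Marcus and Pisier [13, Chapter I]; see also [17, Chapter 13]. Let $\sum_k|\alpha_k|<\infty$, let $f_k$ be real, and let $U_k$ be independent and uniform. Let $\mathcal N_*$ denote covering numbers for $d_*(t)^2=\sum_k\alpha_k^2\sin^2(\pi f_kt)$. Then
$$\int_0^\infty\sqrt{\log\mathcal N_*(T,\varepsilon)}\,d\varepsilon\le C\,E\sup_{t\le T}\Big|\sum_k\alpha_k\sin2\pi(f_kt+U_k)\Big|. \tag{10}$$
The constant is universal, since time can be rescaled. Repeated frequencies are allowed, by perturbing them and passing to the limit.

Write $h=h(T)$ and $\Phi=E\sup_{t\le T}Z(t)$. Let
$$F(t)=\sum_{X_n\le T}Y_n\sin2\pi(t/X_n+U_n).$$
With $\{x\}$ the fractional part, we have
$$Z_n(t)=Y_n(U_n-\tfrac12)+Y_n(\tfrac12-\{t/X_n+U_n\}).$$
If $W$ has density $1+\cos2\pi u$ on $[0,1]$, then $E[\frac12-\{x+W\}]=\sin(2\pi x)/(2\pi)$. Adding independent copies of $W$ to the phases does not change their law modulo one. So deletion and Jensen's inequality give $E\sup_{t\le T}F\le2\pi\Phi$. Since $F$ is symmetric, $E\sup_{t\le T}|F|\le h+4\pi\Phi$.

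By stationarity and the bounded differences inequality,
$$E\sup_{t\le2^lT}|F|\le4\pi\Phi+Ch\sqrt{l+1}.$$
Apply (10) to $\sum_{l\ge0}2^{-l/2}F_l(2^lt)$, where the $F_l$ are independent copies of $F$. The right side of (10) is at most $C(\Phi+h)$.

For non-integer $x$, choosing $l$ with $2^l\langle x\rangle\in(\frac14,\frac12]$ shows that $\sum_l2^{-l}\sin^2(\pi2^lx)\ge\langle x\rangle$. The classes with $X_n>T$ contribute at most $h^2t/T$ to $d(t)^2$. Therefore $d(t)\le d_*(t)+h\sqrt{t/T}$, and so
$$\mathcal N(T,2\varepsilon)\le\mathcal N_*(T,\varepsilon)\lceil h^2/\varepsilon^2\rceil .$$
Lemma 1(b) finishes the proof. $\square$

### D Proof of Lemma 3

(a) Let $t_n$ be the first point of class $n$, which is uniform on $[0,X_n]$. Suppose some class has $Y_n>\max(\tau,X_n)$, and delete all the others. Then $V\ge Y_n/2$ whenever $t_n\le X_n/4$, so $EV\ge\tau/8$.

Otherwise, keep only the classes with $Y_n>\tau$. If their ratios $Y_n/X_n$ sum to more than $2$, keep a subfamily whose sum lies in $[1,2]$. In either case, the retained classes satisfy
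$$\sum Y_n/X_n\le2,\qquad \sum Y_n^{p+1}/X_n\ge(\alpha\tau)^p .$$
On the event $t_n\le Y_n/8$, we have $V\ge Y_n-3t_n\ge Y_n/2$. These events are independent and their probabilities sum to at most $1/4$. So the $n$th event occurs alone with probability at least $Y_n/(16X_n)$. Hence $EV^p\ge(\alpha\tau/2)^p/16$.

(b) Put $\theta=p/(A\tau)$ and $q_n=\min(1,\tau/X_n)$. Let $x_n(t)=\{t/X_n\}$ if this is at most $1/2$, and $x_n(t)=0$ otherwise. On $[0,\tau]$ we have $x_n\le q_n$, and the average of $x_n$ is at least $q_n/16$. By concavity, $\log(1+xz)\ge(x/q)\log(1+qz)$ for $0\le x\le q$ and $z\ge0$. So some $t\le\tau$ satisfies
$$\sum_{Y_n\le\tau}\log\big(1+x_n(t)g(\theta Y_n)\big)\ge p/32 .$$
Let $Q$ be the sum of $Z_n(t)$ over the classes with $Y_n\le\tau$ and $x_n(t)>0$. Each summand is centred, and is at least $Y_n/2$ with probability $x_n(t)$. Therefore $\log Ee^{2\theta Q}\ge p/32$.

Suppose that $\|V\|_p<\tau$. By deletion, $\|Q^+\|_p<2\tau$. By the inequalities of Doob and Jensen, the partial sums of $Q$ started from any given index exceed $2e\tau$ with probability at most $e^{-p}$. Each summand is at most $\tau$. Restarting after each crossing gives $P\{Q>7k\tau\}\le e^{-kp}$ for all integers $k\ge0$.

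It follows that $Ee^{pQ/(14\tau)}\le e^{2p}$. Jensen's inequality then gives $\log Ee^{2\theta Q}\le56p/A<p/32$, a contradiction. $\square$

### E Proof of Corollary 1

With $\delta=1$, we have $d(t)^2\le\min(2w_0t,s^2)$. So $\mathcal N(T,\varepsilon)\le\lceil2w_0T/\varepsilon^2\rceil$, and $\mathcal N(T,\varepsilon)=1$ for $\varepsilon\ge s$. By Lemma 1(b),
$$I(T)\le C\min\Big\{\sqrt{w_0T},\ s\sqrt{\log(e+w_0T/s^2)}\Big\}.$$
If $I(T)\ge T$, the first bound gives $T\le Cw_0$. The second then gives $T\le Cs\sqrt{\log(e+w_0/s)}$. Finally, $V\le\sum_nY_n$ for periodic classes, so $b\le C\sum_nY_n$ by Theorem 1. Now apply Theorem 2. $\square$

### F Proof of Corollary 2

Use the original time scale and put $u=\rho t/\sum_m\omega_m$. Then $d^2=\sum_n\langle u\omega_n\rangle$.

*Upper bounds.* Appendix E gives $b\le C\min(1/\delta,\sqrt{NL},N)$. In the first two cases, $d$ is periodic in $u$, with period $u_1=1$ and $u_1=N$ respectively. Thus $\mathcal N(T,\varepsilon)\le\lceil2Nu_1/\varepsilon^2\rceil$ for all $T$. Since $d\le\sqrt N$, this gives $b\le C\sqrt{N\log(e+u_1)}$.

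*Lower bounds.* Since $X_n\le4N$, we have $I(T)\ge ch(T)\ge c\sqrt{\min(N,T)}$. Hence $b\ge c\min(1/\delta,\sqrt N)$, which settles the case $\Gamma<8$.

Let $\Gamma\ge8$ and $T=\sqrt{N\Gamma}/\delta$. The window $[0,T]$ corresponds to $u\in[0,u_0]$, where $T/(4N)\le u_0\le T/N$ and $u_0\ge e^L/8$. Call $u$ *resonant* if $d^2\le c_0N$, where $c_0=1/(4e^3)$.

For equally spaced rates, use $\langle x\rangle\ge(1-\cos2\pi x)/(2\pi)$ and
$$\Big|\sum_n\cos2\pi u\omega_n\Big|\le\frac1{2\langle u/N\rangle}.$$
These show that every resonant $u$ is within distance $1$ of a multiple of $N$. The resonant fraction of $[0,u_0]$ is therefore at most $1/u_0+4/N$.

For random rates and $u\ge1$, each $\langle u\omega_n\rangle$ has density at most $4$. So $u$ is resonant with probability at most $(4c_0N)^N/N!\le e^{-2N}$. Apply Markov's inequality to the measure of the resonant part of $[1,T/N]$. With probability at least $1-e^{-N}$, the resonant fraction of $[0,u_0]$ is at most $1/u_0+4e^{-N}$.

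In both cases the fraction is at most $16e^{-\Gamma}<e^{-\Gamma/2}$. Choose $j$ with $\Gamma/4<2^j\le\Gamma/2$. Then $\varepsilon_j(T)\ge\sqrt{c_0N}$, so $I(T)\ge c\sqrt{N\Gamma}=c\delta T$. Lemma 1(c) gives $b\ge c\sqrt{N\Gamma}$. $\square$
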